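# Sharp Grid Exponents for the Equivalence of Fraction Function and $l_0$ Minimization in Single Snapshot DOA Estimation with Random On-Grid Sources

Claude

*Autonomous unpublished manuscript*

Minimizing the fraction function $|x|/\sqrt{|x|^2+p}$ over a real polytope is known to solve $l_0$-minimization when $p$ is below an unspecified constant $p^*$. We determine how this constant depends on the number $n$ of grid points in DOA estimation. The setting is a half-wavelength uniform linear array with $M$ sensors and $K\le M-1$ sources, where $M$ and $K$ are fixed. The sources lie at random points of a smoothly spaced grid, and their complex amplitudes have a density. First, we show that $p^*$ is bounded away from zero in probability if $3K\le 2M$. Second, for $3K>2M$ we prove that $p^*$ has exact order $n^{-\gamma}$ in probability. The exponent $\gamma$ is explicit, and it depends on whether $K-1$ unrestricted directions can reproduce the noiseless snapshot. Finally, these results allow bounded noise of size $o(n^{-\beta})$ in any norm, where $\beta=\max\{1,K/(2M-2K)\}$, and this exponent is optimal for support recovery.

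## 1. Introduction

When an array has only one snapshot $y\in\mathbb C^M$, the directions of arrival (DOAs) are often estimated by sparse recovery. One chooses a grid $\Omega$ of $n$ directions, forms the matrix $A(\Omega)$ of their steering vectors, and considers $l_0$-minimization:

$$\min_{z\in\mathbb C^\Omega}\|z\|_0\quad\text{s.t.}\quad\|A(\Omega)z-y\|_f\le\varepsilon .\tag{1}$$

Here $\|\cdot\|_f$ is a norm, and $\varepsilon=0$ is the noiseless case. Wang, Che, Zhou, Hou, and Li [1] used the fraction function

$$g_p(x)=\frac{|x|}{\sqrt{|x|^2+p}},\qquad \|z\|_{g_p}=\sum_t g_p(z_t),\tag{2}$$

and the alternative model

$$\min_{z\in\mathbb C^\Omega}\|z\|_{g_p}\quad\text{s.t.}\quad\|A(\Omega)z-y\|_f\le\varepsilon .\tag{3}$$

Their main theorem [1, Theorem 2] says that, on a real polytope, minimizers of $\|\cdot\|_{g_p}$ also minimize $\|\cdot\|_0$ for all $p$ below some $p^*>0$. They apply it to noiseless recovery of $K<(M+1)/2$ sources and to $l_1$ and $l_\infty$ noise constraints. The proof compares finitely many extreme points and gives no estimate of $p^*$.

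### 1.1. The Problems Left by Existing Equivalence Results

Model (3) is intended for fine grids, where coherence and RIP conditions fail. The relevant question is therefore how small $p$ must be as $n$ grows.

Peng, Yue, and Li [2] proved that an equivalence constant exists for $l_p$-minimization. Analytic sufficient conditions were given in [3] and, for real Vandermonde matrices, in [4], which also allows sparsity above half the spark. For the function $a|x|/(1+a|x|)$, Li, Zhang, Cui, and Peng [5] gave a sufficient threshold in terms of the smallest nonzero entry of a basic solution. Liu, Bi, and Pan [6] constructed other surrogates for general constraints. Their threshold uses a lower bound for the $K$th largest entry of every feasible vector. These conditions are one-sided, and they do not identify the dependence on the grid.

For refined Fourier grids, Demanet and Nguyen [7] found that the worst-case noise amplification is the power $2K-1$ of the refinement factor. Their result concerns the worst support, and a worst-case guarantee from $M$ samples requires $2K\le M$. Without a grid, the classical limit for generic amplitudes is $2M/3$ sources [8, 9]. Between $2M/3$ and $M-1$ sources, only the grid makes recovery possible. This is the range in which we obtain matching upper and lower bounds for $p^*$.

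### 1.2. The Main Results of This Paper

Fix $M$ and $K\le M-1$. Let the grid be regular in the sense of Section 2.1, for example uniform in $\theta$ or in $\sin\theta$. Draw the sources uniformly from the grid and their amplitudes from any fixed density. Call the sources *reducible* if their noiseless snapshot is a combination of $K-1$ steering vectors, not necessarily on the grid. Define $\gamma$ as follows.

| Case | $\gamma$ |
|---|---|
| $3K\le2M$ | $0$ |
| $3K>2M$, not reducible | $\dfrac{K}{3(M-K)}$ |
| $3K>2M$, reducible, $K\le M-2$ | $\dfrac{K-1}{M-K+1}$ |
| $3K>2M$, reducible, $K=M-1$ | $\dfrac{3K-2}{6}$ |

Assume that the noise has norm at most $\varepsilon/2$ and that $\varepsilon=o(n^{-\beta})$, where $\beta=\max\{1,K/(2M-2K)\}$. We prove the following as $n\to\infty$.

1. If $n^\gamma p\to0$, then with probability tending to one every solution of (3) solves (1) and has the true support. For such random sources, this raises the source number in [1] from $\lfloor M/2\rfloor$ to $M-1$, for complex data and every norm. No larger number is possible, since any $M$ grid points reproduce any snapshot.
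2. If $3K>2M$, $p\to0$, and $n^\gamma p\to\infty$, then with probability tending to one no solution of (3) solves (1). Thus $p^*$ has exact order $n^{-\gamma}$, without a logarithmic gap.
3. The noise exponent is optimal. If instead $n^\beta\varepsilon\to\infty$, then with probability tending to one an admissible noise makes the support ambiguous.

These results concern global minimizers and the array matrix. They do not estimate $p^*$ for an arbitrary polytope.

Section 2 introduces the model and proves nonasymptotic sufficient conditions. Section 3 proves the main result, Theorem 3. We use several classical ideas: Prony's annihilating polynomial [10, Chapter 2], the conjugate symmetry behind forward–backward smoothing [9], a closure argument from the theory of typical ranks [11], and the $L^2$ method for projected measures [12].

### 1.3. Symbols

Let $\mathbb T$ be the unit circle and put $m=M-K$. For $t\in\mathbb T$ and $T=(t_1,\dots,t_k)$, let

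$$a_l(t)=(1,t,\dots,t^{l-1})^{\mathsf T},\qquad A_l(T)=[a_l(t_1),\dots,a_l(t_k)],\qquad q_T(t)=\prod_j(t-t_j).$$

We omit the subscript when $l=M$, and we identify a tuple with its set of entries when the order is irrelevant. For a polynomial $P(t)=\sum_{l<M}P_lt^l$, put $\langle P,v\rangle=\sum_l P_lv_l$. Thus $\langle P,a(t)\rangle=P(t)$.

The Euclidean norm is $\|\cdot\|$, and $z_T$ is the restriction of $z$ to $T$, extended by zero when needed. Lebesgue measure is written $|\cdot|$, and bounds for exceptional sets refer to outer measure. A smooth map is *regular* at a point if its real differential there is onto. The positive constants $c,C$ may change from line to line and never depend on $n$, $p$, or $\varepsilon$. Throughout, $\sigma=\sqrt p$.

## 2. The Sparse DOA Model and Sufficient Conditions for Equivalence

### 2.1. Data Model

With half-wavelength spacing, direction $\theta$ has steering vector $a(t)$, where $t=e^{-\mathrm i\pi\sin\theta}$. A *scene* is a pair $(S,x)$, where $S=(s_1,\dots,s_K)$ consists of distinct points of $\mathbb T$ and $x\in\mathbb C^K$ has no zero entry. We assume $S\subset\Omega$ and observe

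$$y=A(S)x+e,\qquad\|e\|_f\le\varepsilon/2 .$$

Such a noise $e$ is called *admissible*. The extension $x^*$ of $x$ by zero to $\Omega$ is feasible for (1) and (3).

A scene is *exact up to $p$* if, for every admissible noise and every parameter $p'\in(0,p]$, all solutions of (1) and (3) have support $S$. In that case every solution of (3) solves (1). Existence of solutions is shown after Lemma 1.

A sequence of grids is *regular* if

$$\Omega_n=\{e^{\mathrm i\phi(l/n)}:0\le l<n\},$$

where $\phi\in C^1[0,1]$, $\phi'\ne0$ on $(0,1)$, and $|\phi(1)-\phi(0)|=2\pi$. We call $e^{\mathrm i\phi(0)}$ the *endpoint*. Linear $\phi$ gives the grid uniform in $\sin\theta$, and $\phi(r)=\pi\cos\pi r$ gives the grid uniform in $\theta$.

Under the probability $\mathbb P_n$, the tuple $S$ is uniform among tuples of distinct points of $\Omega_n$. The vector $x$ is independent of $S$ and has a fixed density on $\mathbb C^K$.

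### 2.2. Equivalence for up to $M-1$ Sources

Let $X_k$ be the $3k$-dimensional manifold of pairs $(T,u)$, where $T$ consists of $k$ distinct points of $\mathbb T$ and $u\in\mathbb C^k$. Define

$$\Psi_k(T,u)=A(T)u,\qquad R_k=\Psi_k(X_k),\qquad \Phi(S,x)=\sum_j|x_j|^{-2}.$$

If $3K\le2M$, every scene has *type 0*. If $3K>2M$, a scene has *type 2* when $A(S)x\in R_{K-1}$, and *type 1* otherwise. The exponents in the table are

$$\gamma_0=0,\qquad\gamma_1=\frac K{3m},\qquad\gamma_2=\frac{K-1+\nu}{m+1},\qquad
\nu=\begin{cases}1/3,&m=1,\\0,&m\ge2.\end{cases}$$

For $3K\le2M$, let $\Gamma(S,x)$ be the $2m\times K$ matrix with rows $(x_js_j^l)_j$ and $(\bar x_js_j^{-K-l})_j$, $0\le l<m$. Let $\mathcal O_0$ be the set of scenes where $\Gamma$ has rank $K$.

For $3K>2M$, consider the scenes where $(\Psi_K,\Phi)$ is regular. Let $\mathcal O_1$ consist of those with $A(S)x\notin\overline{R_{K-1}}$. Let $\mathcal O_2$ consist of those for which $A(S)x$ is the image of a regular point of $\Psi_{K-1}$.

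Each $\mathcal O_i$ is an open set of scenes of type $i$. The first theorem shows that these sets contain almost all scenes and tells which cases occur.

**Theorem 1.** *If $3K\le2M$, almost every scene belongs to $\mathcal O_0$. If $2M/3<K\le M-1$, almost every scene belongs to $\mathcal O_1\cup\mathcal O_2$. In the latter case $\mathcal O_1$ is nonempty, and $\mathcal O_2$ is nonempty if and only if $3(K-1)\ge2M$.*

*Proof.* Let $3K\le2M$, that is, $K\le2m$. If $\bar x_j/x_j=s_j^{K-1}$ for all $j$, the rows of $\Gamma$ are $(x_js_j^l)_j$ with $-m\le l<m$, so its rank is $K$. Hence the real analytic function $\det(\Gamma^*\Gamma)$ is not identically zero, and its zero set is null.

Next we show that $\Psi_k$ is regular almost everywhere when $2M/3\le k<M$. If $\operatorname{Re}\langle P,d\Psi_k\rangle=0$ at $(T,u)$, then

$$P(t_j)=0,\qquad\operatorname{Re}\bigl(\mathrm i u_jt_jP'(t_j)\bigr)=0\qquad(1\le j\le k).$$

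So $P=q_TQ$ with $\deg Q<\mu:=M-k$. Choose $u_j$ so that $\mathrm iu_jt_jq_T'(t_j)$ is a square root of $t_j$. Then $tQ(t)+\overline{Q(t)}$ vanishes at $k\ge2\mu$ points of $\mathbb T$. Its two summands involve the exponents $1,\dots,\mu$ and $1-\mu,\dots,0$, respectively. Therefore $Q=0$. Thus one point is regular, and almost every point is regular by analyticity.

Now let $3K>2M$, so that $K\ge3$. Suppose that $\Psi_K$ is regular at a scene but $(\Psi_K,\Phi)$ is not. Then $d\Phi=\operatorname{Re}\langle P,d\Psi_K\rangle$ for some $P$, which means

$$P(s_j)=-2\bar x_j/|x_j|^4,\qquad\operatorname{Re}\bigl(\mathrm ix_js_jP'(s_j)\bigr)=0 .$$

Hence each $s_j$ is a critical point of $|P|^2$ on $\mathbb T$, and $P(s_j)$ determines $x_j$. If $|P|$ is constant on $\mathbb T$, then $|x_1|=|x_2|$, which defines a null set. Every other $P$ gives finitely many scenes. These scenes form a semialgebraic set of dimension at most $2M<3K$, which is also null.

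The set $\overline{R_{K-1}}\setminus R_{K-1}$ is null, because the frontier of a semialgebraic set has smaller dimension than the set [13, Section 2.8]. The critical values of $\Psi_{K-1}$ are null by Sard's theorem. Since $\Psi_K$ is regular almost everywhere, the preimages of both sets under $\Psi_K$ are null. So $\mathcal O_1\cup\mathcal O_2$ has full measure.

The map $\Psi_{K-1}$ has regular points exactly when $3(K-1)\ge2M$. Their image is open and lies in $R_{K-1}\subset R_K$. This gives the assertion about $\mathcal O_2$.

Finally, suppose that $\mathcal O_1$ is empty. Then the open set $\Psi_K^{-1}(\mathbb C^M\setminus\overline{R_{K-1}})$ is null, hence empty. It follows that $\overline{R_{K-1}}+R_1\subset\overline{R_{K-1}}$, and by iteration $\overline{R_{K-1}}=\mathbb C^M$. However, for every $(K-1)$-tuple $T$, the functional $\langle q_T,\cdot\rangle$ vanishes on the range of $A(T)$, has norm at most $2^{K-1}$, and has modulus one at $(1,0,\dots,0)^{\mathsf T}$. This vector is therefore outside $\overline{R_{K-1}}$, a contradiction. $\square$

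Two lemmas are needed for the equivalence. The first replaces the extreme point argument of [1].

**Lemma 1.** *Let $\|z\|_{g_p}\le K$, and let $T$ index $K$ entries of largest modulus. Put $b=\min_{t\in T}|z_t|$ and $\eta=\|z_{T^c}\|_1$. Then*

$$\eta\le2K\sigma\|z_{T^c}\|_{g_p}\le\frac{2K^2\sigma^3}{b^2+\sigma^2}.\tag{4}$$

*Proof.* We have

$$\frac{\eta}{\sqrt{b^2+\sigma^2}}\le\|z_{T^c}\|_{g_p}\le K(1-g_p(b)).$$

Thus $\eta\le K(\sqrt{b^2+\sigma^2}-b)\le K\sigma$. Consequently $g_p(z_t)\ge|z_t|/(2K\sigma)$ for $t\notin T$, which gives the first inequality. The second follows from $1-g_p(b)\le1-g_p(b)^2=\sigma^2/(b^2+\sigma^2)$. $\square$

Any $K$ columns of $A(\Omega)$ are independent. So by (4), the feasible vectors with $\|z\|_{g_p}\le\|x^*\|_{g_p}$ form a compact set, and (3) has a solution.

**Lemma 2.** *Let $\mathcal C$ be a compact set of scenes and $1\le l\le K$. There are $r_0,C>0$ such that*

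$$\bigl|\{x:(S,x)\in\mathcal C,\ A_l(S)Dx\in E\}\bigr|\le C|E|$$

*for every $S$, every diagonal matrix $D$ with $\max_j|D_{jj}|=1$, and every Borel subset $E$ of the ball $\{v\in\mathbb C^l:\|v\|\le r_0\}$.*

*Proof.* Let $J$ index the $l$ largest values of $|D_{jj}|$, and let $\delta$ be the least of these. On $\mathcal C$, the square Vandermonde matrix $A_l(S_J)$ has bounded inverse, and $c\le|x_j|\le C$. If the set in question contains a point $x$, then

$$c\le\|(Dx)_J\|\le C\|A_l(S_J)(Dx)_J\|\le C(r_0+\delta).$$

For small $r_0$, this bounds $\delta$ from below. With $x_{J^c}$ fixed, the affine map $x_J\mapsto A_l(S)Dx$ then has Jacobian bounded from below. Integrating over the bounded variable $x_{J^c}$ proves the claim. $\square$

In the noisy case we use the local density condition

$$\#\{t\in\Omega:0<|t-s_j|\le r\}\le Lnr\qquad(r>0,\ 1\le j\le K).\tag{5}$$

In the noiseless case the grid is arbitrary.

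**Theorem 2.** *Let $1\le K\le M-1$, let $\mathcal C$ be a compact set of scenes, and let $L>0$. There are $c,C>0$, depending only on $\mathcal C$, $M$, $L$, and the norm, with the following property. Let $\Omega\supset S$ have $n$ points, let $0<p\le c$ and $0\le\varepsilon\le c$, and assume (5) if $\varepsilon>0$. Let $B$ be the set of $x$ such that $(S,x)$ lies in $\mathcal C$ and is not exact up to $p$.*

*(a) If $3K\le2M$, $\mathcal C\subset\mathcal O_0$, and $\varepsilon\le c/n$, then $B$ is empty.*

*(b) If $3K>2M$ and $\mathcal C\subset\mathcal O_1$, then $|B|\le Cn^K(p^{3m}+\varepsilon^{2m})$.*

*(c) If $3K>2M$, then $|B|\le Cn^K(p^{3m}+\varepsilon^{2m})+Cn^{K-1+\nu}p^{m+1}$.*

*Proof.* Let $x\in B$. For some admissible noise, there is a vector $z$ with support different from $S$ that solves (1), or solves (3) with a parameter $p'\le p$. Define $T,b,\eta$ as in Lemma 1. If $z$ solves (1), then $\eta=0$. The last expression in (4) increases with $\sigma$, so in both cases

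$$\eta\le\frac{2K^2\sigma^3}{b^2+\sigma^2}\le2K^2\sigma.\tag{6}$$

Put $D_T=\operatorname{diag}(q_T(s_j))$ and $\rho=\rho(T)=\max_j|q_T(s_j)|$. We have $\|A(\Omega)(z-x^*)\|\le C\varepsilon$. Applying the functionals $\langle t^lq_T,\cdot\rangle$, $0\le l<m$, gives

$$\|A_m(S)D_Tx\|\le C(\eta+\varepsilon).\tag{7}$$

*Step 1: supports close to $S$.* Suppose that $\rho\le\rho_0$, where $\rho_0$ is a small constant. Each $s_j$ is within $\rho^{1/K}$ of a point of $T$, and the sources are uniformly separated on $\mathcal C$. These $K$ points are therefore distinct, and the other factors of $q_T(s_j)$ are bounded from below. So we can label $T$ with $|t_j-s_j|\le C\rho$.

The least singular value of $A(T)$ is bounded from below, which gives

$$\|z_T-x\|\le C(\rho+\eta+\varepsilon).\tag{8}$$

For small $\rho_0,p,\varepsilon$, all vectors on the segment from $z_T$ to $x$ have entries bounded away from zero. Since $0\le g_{p'}'(r)\le p'/r^3$ for $r>0$, the function $\|\cdot\|_{g_{p'}}$ is $Cp'$-Lipschitz on this segment. If $z$ solves (3), then

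$$\|z_{T^c}\|_{g_{p'}}\le\|x\|_{g_{p'}}-\|z_T\|_{g_{p'}}\le Cp'(\rho+\eta+\varepsilon).$$

Using (4) and absorbing the term in $\eta$, we get

$$\eta\le C\sigma^3(\rho+\varepsilon).\tag{9}$$

This also holds when $z$ solves (1).

*Step 2: $T\ne S$, and hence $\rho>0$.* Suppose that $T=S$. By (8) and (9), $\|z_S-x\|\le C\varepsilon$ and $\eta\le C\sigma^3\varepsilon$. No entry of $z$ on $S$ vanishes, so $\eta>0$. Thus $\varepsilon>0$ and $z$ solves (3).

Let $\kappa=\max_{t\in\mathbb T}\|a(t)\|_f$ and $\tau=2\kappa\eta/\varepsilon$, which is at most one for small $p$. The vector $z'=(1-\tau)z_S+\tau x^*$ is feasible, because

$$\|A(\Omega)z'-y\|_f\le(1-\tau)(\varepsilon+\kappa\eta)+\tau\varepsilon/2\le\varepsilon .$$

Also $\|z'-z_S\|\le C\eta$. For small $p$, (4) now gives

$$\|z'\|_{g_{p'}}\le\|z_S\|_{g_{p'}}+Cp'\eta<\|z_S\|_{g_{p'}}+\frac{\eta}{2K\sqrt{p'}}\le\|z\|_{g_{p'}},$$

which contradicts optimality.

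*Step 3: proof of (a).* On $\mathbb T$, $\overline{q_T(s)}$ equals $s^{-K}q_T(s)$ times a unimodular constant. Therefore

$$\|\Gamma(S,x)\,(q_T(s_j))_j\|=\sqrt2\,\|A_m(S)D_Tx\|.$$

Since $\mathcal C\subset\mathcal O_0$, (7) gives $\rho\le C(\eta+\varepsilon)$. By (6), $\rho\le\rho_0$ for small $p,\varepsilon$, and then (9) gives $\rho\le C\varepsilon$. This forces $T=S$ if $\varepsilon=0$. If $0<\varepsilon\le c/n$, then $|t_j-s_j|<1/(Ln)$, and (5) again forces $T=S$. Both contradict Step 2.

*Step 4: proof of (b).* From now on $K>2m$. First consider the vectors $z$ with $b\ge b_0$, for a fixed $b_0>0$. By (6), $\eta\le C\sigma^3$, so (9) also holds when $\rho>\rho_0$. Thus (7) becomes

$$\|A_m(S)(D_T/\rho)x\|\le C(\sigma^3+\varepsilon/\rho).$$

For fixed $T\ne S$, these $x$ have measure at most $C(\sigma^{6m}+\varepsilon^{2m}\rho^{-2m})$. This follows from Lemma 2 when the right side is at most $r_0$, and from the boundedness of $x$ otherwise.

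If $\varepsilon>0$, we also need the count

$$\#\{T:0<\rho(T)\le r\}\le C(nr)^K.$$

It is trivial for $r>\rho_0$. For $r\le\rho_0$, Step 1 and (5) leave at most $1+Cnr$ choices for each $t_j$, and only $t_j=s_j$ when $Cnr<1$. This proves the count.

Since $K>2m$ and $\rho\le2^K$, dyadic summation gives $\sum_{T\ne S}\rho(T)^{-2m}\le Cn^K$. Hence the vectors with $b\ge b_0$ contribute at most

$$Cn^K(p^{3m}+\varepsilon^{2m})\tag{10}$$

to $|B|$. If $\mathcal C\subset\mathcal O_1$, then $c\le\operatorname{dist}(A(S)x,R_{K-1})\le C(b+\eta+\varepsilon)$. So $b$ is bounded from below, and (b) follows.

*Step 5: proof of (c).* It remains to treat $b<b_0$, where we may choose $b_0$ small. Take $t_0\in T$ with $|z_{t_0}|=b$, and put $T'=T\setminus\{t_0\}$. Since $T'$ has only $K-1$ points, some source is at distance at least $c$ from all of them. Thus $\rho(T')\ge c$.

Put $v=A_{m+1}(S)D_{T'}x$ and $\lambda=z_{t_0}q_{T'}(t_0)$. Then $|\lambda|\le2^{K-1}b\le1$. Applying $\langle t^lq_{T'},\cdot\rangle$ for $0\le l\le m$ and using (6), we obtain

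$$\|v-\lambda a_{m+1}(t_0)\|\le C\max\Bigl\{\varepsilon,\ \frac{\sigma^3}{|\lambda|^2+\sigma^2}\Bigr\}.\tag{11}$$

In particular, $\|v\|\le r_0\rho(T')$ when $b_0,p,\varepsilon$ are small.

Let $E$ be the set of $v\in\mathbb C^{m+1}$ satisfying (11) for some $t_0\in\Omega$ and $|\lambda|\le1$. For fixed $t_0$, the $r$-neighborhood of the disk $\{\lambda a_{m+1}(t_0):|\lambda|\le r'\}$ has measure at most $C(r'+r)^2r^{2m}$. So the first term of the maximum contributes at most $Cn\varepsilon^{2m}$ to $|E|$.

For the second term, split into the ranges $2^{i-1}\sigma<|\lambda|\le2^i\sigma$ for $i\ge1$, and $|\lambda|\le\sigma$ for $i=0$. In range $i$ we have $r=C\sigma4^{-i}$. Moving $t_0$ by $8^{-i}$ changes $\lambda a_{m+1}(t_0)$ by at most $C\sigma4^{-i}$. After enlarging $r$ by a constant factor, we therefore need only $C\min\{n,8^i\}$ values of $t_0$. Consequently

$$|E|\le Cn\varepsilon^{2m}+C\sigma^{2m+2}\sum_{i\ge0}\min\{n,8^i\}\,2^{i(2-4m)}\le Cn\varepsilon^{2m}+Cn^\nu p^{m+1}.$$

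Apply Lemma 2 with $l=m+1$ and $D=D_{T'}/\rho(T')$. Summing over at most $n^{K-1}$ sets $T'$ and adding (10) proves (c). $\square$

## 3. The Exact Order of the Equivalence Constant

Section 2 shows that competing supports are unlikely when $p$ is small. We now show that they do exist when $p$ is larger. In this section the grids are regular and $h=1/n$. We first reduce probability statements to local ones.

**Lemma 3.** *Let $B_n$ be sets of scenes of type $i$. Suppose that every point of $\mathcal O_i$ with no source at the endpoint has an open neighborhood $\mathcal U$ with $\mathbb P_n(B_n\cap\mathcal U)\to0$. Then $\mathbb P_n(B_n)\to0$.*

*Proof.* The measures $\mathbb P_n$ converge weakly to an absolutely continuous probability $\mathbb P$. Fix $\delta>0$. By Theorem 1, finitely many of these neighborhoods, together with the open set $\mathcal O_j$ of the other type if there is one, form an open set of $\mathbb P$-measure greater than $1-\delta$. Its $\mathbb P_n$-measure also exceeds $1-\delta$ for large $n$. Hence $\limsup\mathbb P_n(B_n)\le\delta$. $\square$

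A *net* in a proper closed arc $I$ is a sequence of finite subsets of $I$ whose points are at least $ch$ apart and come within $Ch$ of every point of $I$. For large $n$, the set $\Omega_n\cap I$ contains a net, namely a maximal $h$-separated subset. It is itself a net if $I$ avoids the endpoint.

Fix disjoint closed arcs $I_1,\dots,I_k$ with nets, and choose the points $t_j$ independently and uniformly from these nets. Let $\zeta\in\mathbb C^k$ and $w\in\mathbb C^M$ be independent standard complex Gaussian vectors. Put

$$Y=\sum_{j<k}\zeta_ja(t_j)+b\,\zeta_ka(t_k),\tag{12}$$

and let $F_\eta$ be the density of $Y+\eta w$. The next lemma says that this density changes little when $\eta$ falls well below the grid spacing.

**Lemma 4.** *(a) Let $2M/3<k<M$, $b=1$, $\eta\le h$, and $\eta\,n^{k/(2M-2k)}\to\infty$. Then $\|F_\eta\|_{L^2}=O(1)$ and $\|F_\eta-F_h\|_{L^2}\to0$.*

*(b) Let $k=M-1\ge5$, $b\le1$, $b\,n^{(k-2)/4}\to\infty$, and $\eta=bh$. Then $\|F_\eta-F_h\|_{L^2}\to0$.*

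*Proof.* Let $\omega_j=1$ for $j<k$ and $\omega_k=b$. Given $T=(t_j)$, the vector $Y$ has covariance $\Sigma_T=\sum_j\omega_j^2a(t_j)a(t_j)^*$. Let $T'$ be an independent copy of $T$, and put

$$W=\Sigma_T+\Sigma_{T'}+2\eta^2I,\qquad d_j=|t_j-t_j'|.$$

The product of two centered complex Gaussian densities with covariances $\Sigma,\Sigma'$ has integral $\pi^{-M}/\det(\Sigma+\Sigma')$. Thus

$$\|F_\eta\|_{L^2}^2=\pi^{-M}\,\mathbb E\frac1{\det W}.$$

Since $\eta\le h$, the same formula gives $\int F_\eta F_h\ge\int F_h^2$. Therefore

$$\|F_\eta-F_h\|_{L^2}^2\le\pi^{-M}\,\mathbb E\Bigl[\frac1{\det W}-\frac1{\det(W+2h^2I)}\Bigr]\le C\,\mathbb E\,\frac{\min\{1,h^2/\lambda_{\min}(W)\}}{\det W}.\tag{13}$$

To bound $W$ from below, take $v\in\mathbb C^M$ and put $P(t)=v^*a(t)$. Let $P[t,t']$ be the divided difference, which is the derivative when $t=t'$. We have $|P[t_j,t_j']|\le C\|v\|$ and $d_j|P[t_j,t_j']|\le|P(t_j)|+|P(t_j')|$. Hence

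$$v^*Wv\ge c\sum_{j\le k}\Bigl(\omega_j^2|P(t_j)|^2+(\omega_j^2d_j^2+\eta^2)\,|P[t_j,t_j']|^2\Bigr).\tag{14}$$

Select $M$ of these $2k$ functionals, including $P(t_j)$ whenever $P[t_j,t_j']$ is selected. By Hermite interpolation they determine $P$. The inverse map is uniformly bounded because the arcs are compact and disjoint. So $\det W$ is at least $c$ times the product of the selected weights in (14), and $\lambda_{\min}(W)$ is at least $c$ times their minimum.

Number the points of each net consecutively. Then $d_j$ is comparable to $h$ times the difference between the indices of $t_j$ and $t_j'$. These index differences are independent and at most $Cn$, and each takes any given value with probability at most $Ch$.

(a) Put $\alpha=2(M-k)/k<1$, so that $h\eta^{-\alpha}\to0$. Select all $k$ values and the $M-k$ divided differences with largest $d_j$. Then

$$\det W\ge c\prod_{j\le k}(d_j+\eta)^\alpha,\qquad\lambda_{\min}(W)\ge c\min_jd_j^2 .$$

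Summing over the index difference gives

$$\mathbb E(d_j+\eta)^{-\alpha}\le C(h\eta^{-\alpha}+1),\qquad
\mathbb E\frac{\min\{1,h^2/d_j^2\}}{(d_j+\eta)^{\alpha}}\le Ch\eta^{-\alpha}.$$

By independence, $\mathbb E(1/\det W)=O(1)$. The numerator in (13) is at most $C\sum_j\min\{1,h^2/d_j^2\}$, so (13) is $O(h\eta^{-\alpha})$.

(b) Let $i\ge l$ be the two largest index differences among the coordinates $j<k$. A given pair $(i,l)$ has probability at most $Ch^{k-1}(l+1)^{k-3}$. We use three selections in (14):

- All values and the $k$th divided difference give $\det W\ge cb^4(d_k^2+h^2)$.
- All values and the divided difference corresponding to $i$ give $\det W\ge cb^2(ih)^2$.
- The first $k-1$ values and the divided differences corresponding to $i$ and $l$ give $\det W\ge c(ih)^2(lh)^2$ and $\lambda_{\min}(W)\ge c(lh)^2$.

The case $i=0$ contributes to (13) at most

$$Ch^{k-1}b^{-4}\,\mathbb E(d_k^2+h^2)^{-1}\le Ch^{k-2}b^{-4}\to0.$$

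The cases $i\ge1$, $l=0$ together contribute at most

$$Ch^{k-3}b^{-2}=C(h^{k-2}b^{-4})^{1/2}h^{(k-4)/2}\to0.$$

Each pair $i\ge l\ge1$ contributes at most

$$\frac{Ch^{k-1}l^{k-3}\,l^{-2}}{(ih)^2\max\{b,lh\}^2}=\frac{C}{i^2l^2}\,(lh)^{k-5}\min\{1,lh/b\}^2 .$$

Since $lh\le C$, this is bounded by $Ci^{-2}l^{-2}$. For fixed $(i,l)$ it tends to zero: if $k>5$ because $h\to0$, and if $k=5$ because $h/b\to0$. Dominated convergence finishes the proof. $\square$

We now approximate the true snapshot using other grid points.

**Lemma 5.** *Let $3K>2M$ and $k\in\{K-1,K\}$. Let $\xi_0$ be a scene at which $\Psi_K$ is regular, with no source at the endpoint. Let $\xi_1$ be a regular point of $\Psi_k$ with $\Psi_k(\xi_1)=\Psi_K(\xi_0)$, and let $\mathcal V$ be a neighborhood of $\xi_1$. Then $\xi_0$ has a neighborhood $\mathcal U$ such that each statement below holds for all $(S,x)\in\mathcal U$ outside a set of $\mathbb P_n$-probability $o(1)$.*

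*(a) If $\bar\eta\,n^{k/(2M-2k)}\to\infty$, there is $(T,u)\in\mathcal V$ with $T\subset\Omega_n$ and $\|A(S)x-A(T)u\|\le\bar\eta$.*

*(b) If $k=K-1=M-2$ and $\bar b\,n^{(K-2)/4}\to\infty$, there is $(T,u)\in X_K$ with $T\subset\Omega_n$, $|u_K|\le\bar b$, and $\|A(S)x-A(T)u\|\le\bar b/n$.*

*Proof.* Write $\xi_1=(T_1,u^{(1)})$, and let $U_j$ be the open ball of radius $jr$ about $\Psi_K(\xi_0)$. Choose small disjoint closed arcs $I_j$ centered at the points of $T_1$, and then a small $r$, so that:

(i) If $T\in\prod I_j$ and $A(T)u\in U_3$, then $(T,u)\in\mathcal V$.

(ii) For $v\in U_3$ and small $h$, the pairs with $T\in\prod I_j$, $\|u-u^{(1)}\|\le1$, and $\|v-A(T)u\|\le h$ have measure at least $ch^{2M}$.

Property (i) follows from continuity of the pseudoinverse of $A(T)$. Property (ii) holds because $\Psi_k$ is a projection in suitable coordinates near $\xi_1$.

Take nets in $\Omega_n\cap I_j$. Rounding a tuple $T$ from (ii) to these nets changes $A(T)u$ by $O(h)$. Regularity implies $3k\ge2M$. If $3k=2M$, rounding already proves (a), so in the rest of the proof of (a) we assume $3k>2M$.

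*Step 1: a lower bound at scale $h$.* Let $Y_0=\sum_{j\le k}\zeta_ja(t_j)$, with $t_j$ uniform in these nets. Each net tuple has probability at least $ch^k$, and the tuples rounded to it have measure at most $Ch^k$. So (ii) shows that $\|Y_0-v\|\le Ch$ with probability at least $ch^{2M}$. The density of $Y_0+hw$ is therefore at least $c$ on $U_3$.

Let $\Lambda=\Lambda_n\to\infty$ slowly.

For (a), put $Y=Y_0$ and $\eta=\Lambda n^{-k/(2M-2k)}$. We require $\eta\le h$, $2\Lambda\eta\le\bar\eta$, and $\Lambda\eta\to0$.

For (b), note that $3k\ge2M$ gives $K\ge5$. Add one more disjoint arc with a net in $\Omega_n$, and put

$$Y=Y_0+b\zeta_Ka(t_K),\qquad b=\Lambda n^{-(K-2)/4},\qquad\eta=bh.$$

We require $2\Lambda b\le\bar b$ and $b\to0$.

In both cases $F_h\ge c$ on $U_2$. In case (b) this holds because the added independent term tends to zero in probability. Lemma 4, applied with $K$ arcs in case (b), gives $\|F_\eta-F_h\|_{L^2}\to0$.

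*Step 2: covering most of $U_2$.* Let $Z$ be the compact set of values that $Y+\eta w$ can take when all $|\zeta_j|\le\Lambda$ and $\|w\|\le\Lambda$. Then $\int_{Z^c}F_\eta\to0$, and so

$$c\,|U_2\setminus Z|\le\int_{Z^c}F_\eta+|U_2|^{1/2}\|F_\eta-F_h\|_{L^2}\to0.\tag{15}$$

*Step 3: passing to the true snapshot.* The law of $A(S)x$ is singular, so (15) cannot be applied to it directly. Choose $\mathcal U$ so that $\Psi_K(\mathcal U)\subset U_1$ and so that its sources lie in disjoint closed arcs $I_1',\dots,I_K'$ avoiding the endpoint.

Suppose first that $x$ is standard Gaussian, and condition on $S\in\prod I_j'$. Then $A(S)x$ has the form (12), with $K$ arcs and $b=1$. In both cases $\eta\le h$ and $\eta n^{K/(2m)}\to\infty$. By Lemma 4(a), the density of $A(S)x+\eta w$ is bounded in $L^2$. By (15) and the Cauchy–Schwarz inequality, this vector lies in $U_2\setminus Z$ with probability $o(1)$.

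If a scene in $\mathcal U$ has $\operatorname{dist}(A(S)x,Z)>\eta$, then $A(S)x+\eta w\in U_2\setminus Z$ whenever $\|w\|\le1$. The event $\|w\|\le1$ is independent of the scene and has fixed positive probability. Hence such scenes have probability $o(1)$.

For a general amplitude density, let $\psi$ be its ratio to the Gaussian density. For every $H>0$, the probability of an event is at most $H$ times its Gaussian probability plus the probability that $\psi(x)>H$. The last term does not depend on $n$ and tends to zero as $H\to\infty$. So the same conclusion holds.

Each remaining scene satisfies $\|A(S)x-A(T)u\|\le2\Lambda\eta$ for some net tuple $T$ and some $u$. In case (b), also $|u_K|\le\Lambda b$. In case (a), property (i) gives $(T,u)\in\mathcal V$. $\square$

We can now prove the main result. Recall that $\beta=\max\{1,K/(2m)\}$.

**Theorem 3.** *Fix $1\le K\le M-1$, a regular sequence of grids, an amplitude density, and a norm $\|\cdot\|_f$. Let $0\le\varepsilon_n=o(n^{-\beta})$ and $0<p_n\to0$.*

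*(a) If $n^{\gamma_i}p_n\to0$, then, outside a set of $\mathbb P_n$-probability $o(1)$, every scene of type $i$ is exact up to $p_n$.*

*(b) If $3K>2M$, $i\in\{1,2\}$, and $n^{\gamma_i}p_n\to\infty$, then, outside a set of $\mathbb P_n$-probability $o(1)$, every scene of type $i$ has the following property. For every admissible noise, no solution of (3) with $p=p_n$ is supported in $S$, and none solves (1).*

*Proof.* By Lemma 3, it is enough to work near a scene $\xi_0\in\mathcal O_i$ with no source at the endpoint. Take a neighborhood $\mathcal U$ whose closure is a compact set of such scenes.

(a) Condition (5) holds on $\overline{\mathcal U}$ with a fixed $L$. For $i=0$, apply Theorem 2(a).

For $i=1,2$, the bounds in Theorem 2(b) and 2(c), respectively, tend to zero uniformly in $S$. For $i=2$ we use here that $\gamma_2\ge\gamma_1$, which follows from $K-1\ge2K/3$ and $m+1\le2m$. Since $x$ has a fixed density, the exceptional probabilities tend to zero.

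(b) By (a), applied with a sufficiently small parameter, all solutions of (1) have support $S$ outside a set of probability $o(1)$. It therefore suffices to construct a feasible vector with smaller objective than every feasible vector supported in $S$.

A feasible vector supported in $S$ is within $C\varepsilon_n=o(1)$ of $x^*$. For $r$ bounded away from zero, $g_p(r)=1-p/(2r^2)+O(p^2)$. So the objective of such a vector is

$$K-\frac p2\bigl(\Phi(S,x)+o(1)\bigr),\tag{16}$$

uniformly on $\mathcal U$ and in the noise.

The grid contains $M$ uniformly separated points. Hence every $v\in\mathbb C^M$ equals $A(\Omega_n)z'$ for some $z'$ with $\|z'\|_1\le C\|v\|$. The function $g_p$ is subadditive, and $g_p(r)\le|r|/\sigma$. So each pair $(T,u)$ with $T\subset\Omega_n$ gives a vector $z$ with

$$A(\Omega_n)z=A(S)x,\qquad\|z\|_{g_p}\le\|u\|_{g_p}+\frac C\sigma\|A(S)x-A(T)u\|.\tag{17}$$

This vector is feasible for every admissible noise. We choose $(T,u)$ in three ways.

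*Type 1: other amplitudes have lower cost.* Since $(\Psi_K,\Phi)$ is regular at $\xi_0$, there is a nearby scene $\xi_1$, also regular for $\Psi_K$, with

$$\Psi_K(\xi_1)=\Psi_K(\xi_0),\qquad\Phi(\xi_1)>\Phi(\xi_0).\tag{18}$$

Choose a small neighborhood $\mathcal V$ of $\xi_1$ and shrink $\mathcal U$ so that $\inf_{\mathcal V}\Phi>\sup_{\mathcal U}\Phi$.

The hypothesis says that $\sigma^3n^{K/(2m)}\to\infty$. We may thus apply Lemma 5(a) with $k=K$ and some $\bar\eta=o(\sigma^3)$. Then (17) gives

$$\|z\|_{g_p}\le K-\frac p2\bigl(\Phi(T,u)+o(1)\bigr),$$

which is smaller than (16).

*Type 2 with $m\ge2$: one source is dropped.* Let $\xi_1$ be a regular point of $\Psi_{K-1}$ with image $\Psi_K(\xi_0)$. Now $\sigma n^{(K-1)/(2m+2)}\to\infty$. Apply Lemma 5(a) with $k=K-1$ and some $\bar\eta=o(\sigma)$. Then (17) gives $\|z\|_{g_p}\le K-1+o(1)$, which is smaller than (16).

*Type 2 with $m=1$: one amplitude becomes small.* Take $\xi_1$ as in the previous case. Since

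$$\frac{\gamma_2}{2}=\frac13+\frac{K-2}{4},$$

we can choose $\bar b$ such that

$$\sigma\le\bar b\to0,\qquad\bar b=o(\sigma n^{1/3}),\qquad\bar b\,n^{(K-2)/4}\to\infty .$$

We have $1-g_p(\bar b)\ge\frac12(1-g_p(\bar b)^2)\ge p/(4\bar b^2)$. Lemma 5(b) and (17) give, for large $n$,

$$\|z\|_{g_p}\le K-\frac p{4\bar b^2}+\frac{C\bar b}{n\sigma}=K-\frac p{\bar b^2}\Bigl(\frac14-\frac{C\bar b^3}{n\sigma^3}\Bigr)\le K-\frac p{8\bar b^2}.$$

This is smaller than (16), because $\bar b\to0$. $\square$

For a scene on $\Omega_n$, let $p_n^*$ be the supremum of the numbers $p\ge0$ such that, for all parameters in $(0,p]$ and all admissible noises, every solution of (3) solves (1). When $\varepsilon_n=0$, this is the best possible equivalence constant in the sense of [1].

**Corollary 1.** *Under the assumptions of Theorem 3 on the grids, the amplitudes, and $\varepsilon_n$, put $\gamma=\gamma_i$ for scenes of type $i$. Then*

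$$\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\mathbb P_n\bigl(p_n^*<\Lambda^{-1}n^{-\gamma}\bigr)=0 .$$

*If $3K>2M$, then also*

$$\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\mathbb P_n\bigl(p_n^*>\Lambda n^{-\gamma}\bigr)=0 .$$

*Proof.* Suppose that one limit is positive. Then there are a type $i$ and a sequence $\Lambda_n\to\infty$, with $\Lambda_n\le\log n$, for which the corresponding probability stays bounded away from zero along a subsequence. This contradicts Theorem 3 with $p_n=\Lambda_n^{-1}n^{-\gamma_i}$ or $p_n=\Lambda_nn^{-\gamma_i}$, respectively. $\square$

The last result shows that the restriction on the noise comes from the estimation problem itself.

**Corollary 2.** *In the random model of Theorem 3, suppose instead that $n^\beta\varepsilon_n\to\infty$. Then, with probability tending to one, there is a $K$-source scene $(T,u)$ on $\Omega_n$ with support different from $S$ and*

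$$\|A(S)x-A(T)u\|_f\le\varepsilon_n/2.$$

*The two scenes give the same observation under admissible noises, so no estimator returns the correct support for both under all admissible noises.*

*Proof.* If $3K\le2M$, then $\beta=1$. Moving $s_1$ to a nearest grid point outside $S$ changes the snapshot by $O(|x_1|/n)$, which proves the claim.

If $3K>2M$, let $\xi_0\in\mathcal O_1\cup\mathcal O_2$ have no source at the endpoint, and choose $\xi_1$ as in (18). The supports of $\xi_0$ and $\xi_1$ differ, since $K$ distinct steering vectors are independent. They remain different on small neighborhoods of the two scenes. Apply Lemma 5(a) with $k=K$ and $\bar\eta=c\varepsilon_n$, and then Lemma 3. $\square$

As an example, take $M=40$, the array size in the experiments of [1]. The recovery guarantee there covers $K\le20$. The table gives our exponents. A dash means that almost no scene is reducible.

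| $K$ | $\gamma$, not reducible | $\gamma$, reducible | $\beta$ |
|---|---|---|---|
| $\le26$ | $0$ | – | $1$ |
| $27$ | $9/13$ | – | $27/26$ |
| $30$ | $1$ | $29/11$ | $3/2$ |
| $39$ | $13$ | $115/6$ | $39/2$ |

## 4. Conclusion

We have determined how the equivalence between fraction function minimization and $l_0$-minimization depends on the grid, for a fixed uniform linear array, random on-grid sources, and noise of size $o(n^{-\beta})$. Up to $2M/3$ sources, refining the grid does not force the parameter to zero. Above $2M/3$ and up to $M-1$ sources, the equivalence constant has exact order $n^{-\gamma}$ in probability. Below this threshold, the alternative model recovers the support with the best possible noise exponent. We have not addressed the dependence of the constants on $M$ and $K$, or the convergence of an algorithm to a global minimizer.
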